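# The exact topological support of species sampling priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bissiri and Ongaro characterized the species sampling priors whose weak support is full. We determine the support whether it is full or not, for any law of the weights and any finite number of dependent processes. The only assumption on the atoms is that the joint support of the weights and the individual atoms is a product, with the same factor for each atom. For one process, the support consists of the probability measures that dominate a member of an explicit family, and the criterion of Bissiri and Ongaro follows. We then consider processes with common atoms on an infinite sample space, whose weights depend continuously on a covariate in a compact metric space. For these we give a necessary and sufficient condition for full support in the uniform topology. Small, localized weights are no longer enough. They are enough if the largest weight times a metric entropy tends to zero, and zero cannot be replaced by any positive constant. The results are applied to normalized completely random measures, stick-breaking priors and geometric weights.

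**MSC 2020 subject classifications:** Primary 62F15, 60G57.

**Keywords and phrases:** Bayesian nonparametrics, comparison of experiments, dependent random probability measures, species sampling priors, topological support.

**Contents**

1. Introduction
2. General results
3. Illustrations
4. Discussion and conclusions

Appendix A: Proof of Theorem 2
Appendix B: Proofs of Theorem 5 and Proposition 6
Appendix C: Proof of Proposition 7
References

## 1. Introduction

The support of a prior tells us which distributions a Bayesian model can learn. When it is not the whole space, it also tells us which restrictions the model imposes regardless of the data. This paper concerns the weak support of species sampling priors (Pitman [22]), the laws of random probability measures of the form

$$\sum_{h\ge1}W_h\delta_{Z_h}+\Big(1-\sum_{h\ge1}W_h\Big)\alpha .\tag{1}$$

In the classical definition, $\alpha$ is diffuse and the atoms $Z_h$ are i.i.d. from $\alpha$ and independent of the weights $W_h$. We also treat the dependent versions of (1), in which weights and atoms vary with a covariate. See Quintana et al. [23] and Franzolini et al. [10].

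The support of the Dirichlet prior was found by Ferguson [8] and Majumdar [18]. Ongaro and Cattaneo [20] gave a sufficient condition for (1) to have full support. Bissiri and Ongaro [3, Theorem 2] proved that the support is full if and only if

$$\mathbb P\Big(\max_h W_h<\varepsilon,\ \sum_hW_h>1-\varepsilon\Big)>0\qquad\text{for every }\varepsilon>0.\tag{2}$$

(They divide the weights by their sum in the first inequality, which gives an equivalent condition.) When the weights sum to one and (2) fails, they also show that measures without large atoms lie outside the support. They do not identify the support in that case.

Later work has mostly established full support for particular constructions. Recent examples are Gil-Leyva et al. [12] and Mena et al. [19]. For dependent processes, Barrientos, Jara and Quintana [2] give sufficient conditions for stick-breaking constructions in the product topology. Iturriaga, Sing Long and Jara [15] give sufficient conditions on Polish spaces and in stronger topologies. Further dependent priors with full support appear in Lijoi, Nipoti and Prünster [17] and D'Angelo, Nipoti and Ongaro [5]. We know of no description of the support that is valid for arbitrary weights, even for a single process.

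Our main result, Theorem 2, gives such a description for any finite number of dependent processes. The atoms may be shared or may vary from one process to another. Independence and diffuseness are replaced by a condition on supports, stated as (A) below. Criterion (2) is the special case in which there is one process and the support is the whole space. For common atoms and weights summing to one, we also identify all the sets that can occur as supports.

Our second result, Theorem 5, extends (2) to a compact covariate space with the uniform topology, for continuous weights and common atoms on an infinite sample space. A new obstruction appears here, since one arrangement of the atoms has to serve infinitely many covariate values. Proposition 6 gives the sharp entropy condition under which small, localized weights overcome it.

These results yield explicit answers. For example, take two Dirichlet processes with common atoms, comonotone sticks and total masses $\theta_1\ge\theta_2$. Their joint support consists exactly of the pairs satisfying $\mu_2(A)\ge\mu_1(A)^{\theta_1/\theta_2}$ for all Borel sets $A$.

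Section 2 states the general results and Section 3 applies them. Section 4 discusses their scope. The longer proofs are in the Appendices.

## 2. General results

Let $\mathbb X$ be a separable metrizable space with a compatible metric $\varrho\le1$, and let $\mathcal P$ be the set of its Borel probability measures. The weak topology on $\mathcal P$ is metrized by

$$\beta(\mu,\nu)=\sup\{|\mu(f)-\nu(f)|: f\text{ is 1-Lipschitz}\};$$

see [7, Theorem 11.3.3]. This metric is jointly convex and is bounded by the total variation distance $\sup_A|\mu(A)-\nu(A)|$.

The covariate ranges over a compact metric space $(T,d)$ with $d\le1$, and spaces of continuous maps on $T$ carry the uniform topology. The case of $J$ groups is $T=\{1,\dots,J\}$ with the discrete metric.

Let $\mathcal W$ be the set of continuous maps $w=(w_h)_{h\ge1}:T\to\ell^1$ with $w_h\ge0$ and $\sum_hw_h\le1$. We put $\|w-w'\|=\sup_t\sum_h|w_h(t)-w_h'(t)|$. Since $w(T)$ is compact, the series $\sum_hw_h$ converges uniformly.

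Fix a nonempty closed set $\mathcal Z\subset C(T,\mathbb X)$ and a map $\alpha\in C(T,\mathcal P)$. For $w\in\mathcal W$ and $z\in\mathcal Z^{\mathbb N}$, put

$$G_t(w,z)=\sum_hw_h(t)\delta_{z_h(t)}+\Big(1-\sum_hw_h(t)\Big)\alpha_t .$$

We study $P=G(W,Z)$, where $(W,Z)$ is a random element of $\mathcal W\times\mathcal Z^{\mathbb N}$. Let $\Sigma$ be the support of $W$. Throughout the paper we assume:

> **(A)** The support of $(W,Z)$ is $\Sigma\times\mathcal Z^{\mathbb N}$.

This holds if the $Z_h$ are i.i.d. with support $\mathcal Z$ and independent of $W$. More generally, it holds if, for every $n$, the conditional law of $(Z_1,\dots,Z_n)$ given $W$ almost surely charges every nonempty open subset of $\mathcal Z^n$.

The process is *proper* if $\sum_hW_h\equiv1$ almost surely. It has *common atoms* if $\mathcal Z$ is the set of all constant maps, identified with $\mathbb X$, and $\alpha_t=\alpha$ for all $t$. It has *full support* if its support is $C(T,\mathcal P)$. The setting of [3] is recovered by taking $J=1$ and replacing $\mathbb X$ by the support of $\alpha$, which is infinite when $\alpha$ is diffuse.

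**Proposition 1.** *The support of $P$ is the closure of $G(\Sigma\times\mathcal Z^{\mathbb N})$.*

*Proof.* A 1-Lipschitz function on $\mathbb X$ has oscillation at most one. Hence

$$\beta\big(G_t(w,z),G_t(w',z')\big)\le\|w-w'\|+\sum_hw_h(t)\varrho\big(z_h(t),z_h'(t)\big).$$

The same estimate, with the extra term $\beta(\alpha_t,\alpha_{t'})$, compares two covariate values $t,t'$. By the uniform convergence of $\sum_hw_h$, the map $G$ is continuous from $\mathcal W\times\mathcal Z^{\mathbb N}$ to $C(T,\mathcal P)$. In separable metrizable spaces, the support of a continuous image of a random element is the closure of the image of its support. Now apply (A). ∎

The problem is to compute this closure. Let $T=\{1,\dots,J\}$, so that each $w_h$ is a vector in $\mathbb R^J_+$. Write $|v|=\sum_i|v(i)|$ and $\Delta=\{u\in\mathbb R_+^J:|u|=1\}$.

Let $w^\downarrow$ list the nonzero $w_h$ in decreasing order of $|w_h|$, with ties broken by the index and with zeros appended if the list is finite. Put

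$$\gamma_w=\sum_{h:\,w_h\neq0}|w_h|\,\delta_{w_h/|w_h|}.$$

We call $(w^\downarrow,\gamma_w)$ the *profile* of $w$. It lies in the product of $([0,1]^J)^{\mathbb N}$ with the space of measures on $\Delta$ of mass at most $J$. With the product and weak topologies, this space is compact and metrizable. **Let $\mathcal K$ be the support of the profile of $W$.**

The first component of the profile follows Kingman's use of ranked frequencies [16]; see [6] for a multitype version of that theory. The second is, up to normalization, the standard measure in Blackwell's comparison of experiments [4].

If $\phi$ is continuous and positively homogeneous on $\mathbb R^J_+$, then $\int\phi\,d\gamma_w=\sum_h\phi(w_h)$. Every $(p,\Gamma)\in\mathcal K$ is a limit of profiles, so Fatou's lemma shows that $p\in\mathcal W$ and that

$$\gamma:=\Gamma-\gamma_p\ge0,\qquad r_i:=1-\int u(i)\,\Gamma(du)\ge0 .$$

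Thus $p$ records the weights that survive in the limit. The measure $\gamma$ records the mass and direction of those that become infinitesimal, and $r_i$ is the mass left to $\alpha_i$.

Call $x\in\mathbb X^J$ *admissible* for $v\in\mathbb R_+^J$ if there are $z^n\in\mathcal Z$ such that $z^n(i)\to x(i)$ whenever $v(i)>0$. With common atoms, this says that the $x(i)$ with $v(i)>0$ coincide. Finally, for $f=(f_1,\dots,f_J)\in C_b(\mathbb X)^J$, put

$$\phi_f(v)=\sup_{z\in\mathcal Z}\sum_iv(i)f_i(z(i)).$$

**Theorem 2.** *Let $T=\{1,\dots,J\}$ and assume (A). Then $\mu\in\mathcal P^J$ belongs to the support of $P$ if and only if there are $(p,\Gamma)\in\mathcal K$, points $x_h$ admissible for $p_h$, and nonnegative measures $\nu_1,\dots,\nu_J$ such that*

$$\mu_i=\sum_hp_h(i)\delta_{x_h(i)}+r_i\alpha_i+\nu_i\qquad(1\le i\le J)\tag{3}$$

*and*

$$\sum_i\nu_i(f_i)\le\int_\Delta\phi_f\,d\gamma\qquad\text{for every }f\in C_b(\mathbb X)^J.\tag{4}$$

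The proof is in Appendix A. For common atoms, (4) is Blackwell's condition [4] that $\nu$ be less informative than the experiment described by $\gamma$. For weights that do not depend on $i$, it is Strassen's condition [25] for the $\nu_i$ to be the marginals of a measure on $\mathcal Z$. Neither theorem is used in the proof.

Theorem 2 also determines the support for an arbitrary index set under the product topology. Indeed, a family belongs to that support exactly when all its finite restrictions belong to the corresponding supports.

For a single process, (4) disappears.

**Corollary 3.** *Let $J=1$ and $\mathcal Z=\mathbb X$, so that $\mathcal K$ is the support of $(W^\downarrow,\sum_hW_h)$ in $[0,1]^{\mathbb N}\times[0,1]$. The support of $P$ is*

$$\Big\{\mu\in\mathcal P:\ \mu\ge\sum_hp_h\delta_{x_h}+(1-\sigma)\alpha\ \text{ for some }(p,\sigma)\in\mathcal K,\ x\in\mathbb X^{\mathbb N}\Big\}.$$

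*If $\mathbb X$ is infinite, the support is full if and only if (2) holds.*

*Proof.* By (3), $\nu$ has mass $\sigma-\sum_hp_h$. So (4) reads $\nu(f)\le\nu(\mathbb X)\sup f$, which is true for every nonnegative $\nu$. This proves the formula.

Condition (2) says that $(0,1)\in\mathcal K$, and the formula then gives all of $\mathcal P$. Conversely, suppose the support is full. Apply the formula to the uniform distribution on $m$ points whose total $\alpha$-mass is less than one. This forces $\sigma=1$ and $p_1\le1/m$. Since $m$ is arbitrary and $\mathcal K$ is closed, $(0,1)\in\mathcal K$. ∎

We can also say which sets occur as supports.

**Corollary 4.** *A nonempty closed set $\mathcal S\subset\mathcal P^J$ is the support of a proper process with common atoms if and only if $(\mu_i\circ g^{-1})_i\in\mathcal S$ for every $\mu\in\mathcal S$ and every Borel map $g:\mathbb X\to\mathbb X$.*

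*Proof.* Let $\mu$ belong to the support of such a process. Then (3) and (4) hold with all $r_i=0$. Fix $f$, and let $C\subset\mathbb R^J$ be the closed convex hull of $f(\mathbb X)$. Choose bounded continuous $f^n$ converging to $f\circ g$ in $L^1(\sum_i\nu_i)$. After composing with the Euclidean projection onto $C$, we may assume that $f^n$ takes values in $C$, so that $\phi_{f^n}\le\phi_f$. Applying (4) to $f^n$ and passing to the limit shows that $(\nu_i\circ g^{-1})_i$ satisfies (4). The points $(g(x_h(i)))_i$ are still admissible, so Theorem 2 applies to $(\mu_i\circ g^{-1})_i$.

Conversely, let $\mathcal S$ have the stated invariance. There are finitely valued Borel maps converging pointwise to the identity of $\mathbb X$. Hence $\mathcal S$ contains a dense sequence $\mu^k$ of finitely supported elements. List the distinct atoms of $\mu^k$, and let $w^k\in\mathcal W$ be their vectors of masses. Take $W=w^k$ with probability $2^{-k}$, and independent i.i.d. atoms with support $\mathbb X$. Each $G(w^k,z)$ is the image of $\mu^k$ under a Borel map, so $P\in\mathcal S$ almost surely. By Proposition 1, every $\mu^k$ belongs to the support. ∎

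We now return to a general compact $T$. For $m\ge2$, let $\mathcal R_m$ be the set of $w\in\mathcal W$ for which there are *centres* $c_h\in T$ and *colours* $k_h\in\{1,\dots,m\}$ such that

$$\sum_{h:\ k_h=k,\ d(c_h,t)<1/m}w_h(t)>\frac1{m+1}\qquad\text{for all }t\in T,\ 1\le k\le m.\tag{5}$$

The left side is lower semicontinuous in $t$, so it attains its minimum. It changes by at most $\|w-w'\|$ when $w$ is replaced by $w'$. Therefore $\mathcal R_m$ is open.

For $w\in\mathcal R_m$, all $h$, and all $t,t'$ with $d(t,t')\ge2/m$ in the third inequality, we have

$$\sum_{h:\,d(c_h,t)<1/m}w_h(t)>\frac m{m+1},\qquad w_h(t)<\frac2{m+1},\qquad\sum_h\min\{w_h(t),w_h(t')\}<\frac2{m+1}.\tag{6}$$

The first inequality follows by summing (5) over $k$. The second holds because each $h$ is absent from at least $m-1$ of the sums in (5). The third follows from the first, because no centre is within distance less than $1/m$ of both $t$ and $t'$.

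**Theorem 5.** *Assume (A). Let $\mathbb X$ be infinite and let $P$ have common atoms. The following are equivalent:*

*i. $P$ has full support in $C(T,\mathcal P)$.*

*ii. $\mathbb P(W\in\mathcal R_m)>0$ for every $m\ge2$.*

*If $T=\{1,\dots,J\}$, they are also equivalent to:*

*iii. For every $\varepsilon>0$, there is positive probability that, for all $i$ and all $j\ne i$,*

$$\max_hW_h(i)<\varepsilon,\qquad\sum_hW_h(i)>1-\varepsilon,\qquad\sum_h\min\{W_h(i),W_h(j)\}<\varepsilon .$$

For finitely many groups, then, the only addition to (2) is that the weight sequences be nearly mutually singular. It is natural to ask whether small weights, each concentrated near one covariate value, also suffice on a continuum.

Call a sequence $w^n\in\mathcal W$ *localizing* if there are $c_h^n\in T$ such that

$$\inf_t\sum_{h:\,d(c^n_h,t)<\eta}w_h^n(t)\to1\qquad\text{for every }\eta>0 .$$

Put $a(w)=\sup_{h,t}w_h(t)$. Let $N(w,\eta)$ be the least number of closed $\ell^1$-balls of radius $\eta$, centred in $w(T)$, that cover $w(T)$. By (6), full support requires $\Sigma$ to contain a localizing sequence with $a(w^n)\to0$.

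**Proposition 6.** *Let $\mathbb X$ be infinite and consider processes with common atoms.*

*(a) If $\Sigma$ contains a localizing sequence such that $a(w^n)\log(2N(w^n,\eta))\to0$ for every $\eta>0$, then $P$ has full support.*

*(b) Let $T=[0,1]$ and $b>0$. There is a proper process without full support for which $\Sigma$ contains a localizing sequence with $a(w^n)\to0$ and*

$$\limsup_n a(w^n)\log(2N(w^n,\eta))\le b\qquad\text{for every }\eta>0.$$

*Every restriction of this process to finitely many covariate values has full support.*

Theorem 5 and Proposition 6 are proved in Appendix B.

## 3. Illustrations

Throughout this section, $\mathbb X$ is infinite and the atoms are common. They are i.i.d. from a measure $\alpha$ with support $\mathbb X$, and independent of the weights.

### 3.1. Normalized completely random measures

Let $\rho$ be a measure on $E=C(T,[0,\infty))\setminus\{0\}$ with $\int\min(1,\|s\|_\infty)\rho(ds)<\infty$, and let $S_\rho$ be its support in $E$. Let $(s_h)$ enumerate the points of a Poisson process with intensity $\rho$. Then $\sum_h\|s_h\|_\infty<\infty$ almost surely.

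Assume that, almost surely, $\sum_hs_h(t)>0$ for all $t$, and put $W_h=s_h/\sum_ls_l$. For finite $T$ these are the normalized homogeneous completely random vectors, which include the constructions in [13, 17].

**Proposition 7.** *(a) The support of $P$ is the closure of the set $\mathcal D$ of maps*

$$t\mapsto\frac{\sum_{l=1}^q\lambda_ls^l(t)\delta_{y_l}}{\sum_{l=1}^q\lambda_ls^l(t)},\qquad q\ge1,\ \lambda_l>0,\ s^l\in S_\rho,\ y_l\in\mathbb X,$$

*whose denominator is positive on $T$.*

*(b) The support is full if and only if, for every probability measure $\pi$ on $T$ and every $\varepsilon>0$, there are $s\in S_\rho$ and $c\in T$ such that*

$$\int d(c,t)s(t)\,\pi(dt)<\varepsilon\int s(t)\,\pi(dt).\tag{7}$$

*(c) Let $T=\{1,2\}$, and let $\kappa_-,\kappa_+\in[0,\infty]$ be the infimum and supremum of $s(1)/s(2)$ over $S_\rho$. If $\kappa_-=0$ or $\kappa_+=\infty$, the support is full. Otherwise it equals*

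$$\{(\mu_1,\mu_2):\ \lambda\kappa_-\mu_2\le\mu_1\le\lambda\kappa_+\mu_2\ \text{ for some }\lambda>0\}.$$

The proof is in Appendix C. By (c), a Lévy measure carried by the curve $\{(x,x^2):x>0\}$ already gives full support, although each jump of one measure determines the corresponding jump of the other.

As an example of (b), consider kernel weights as in Foti and Williamson [9]. Let $T\subset\mathbb R^k$ be compact with at least two points, and take

$$s(t)=x\exp(-\|t-\theta\|^2).$$

Here $(x,\theta)$ has intensity $\rho_0\otimes Q$, where $\rho_0$ is the Lévy measure of a subordinator, with infinite mass, and $Q$ is a probability measure on $\mathbb R^k$.

If $Q$ has support $\mathbb R^k$, then $P$ has full support, even though the bandwidth is fixed. To see this, let $t_0$ be a point of largest norm in the support of $\pi$, and take $\theta=Rt_0$. On that support, $t_0$ is the unique maximizer of $\langle t,t_0\rangle$. So the probability measure proportional to $s(t)\pi(dt)$ converges to $\delta_{t_0}$ as $R\to\infty$, and (7) holds with $c=t_0$.

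If $Q$ has bounded support, or if the kernel is replaced by $\exp(-\|t-\theta\|)$, the support is not full. In both cases the ratios $s(t)/s(t')$ are bounded on $S_\rho$, so (7) fails for small $\varepsilon$ when $\pi$ is uniform on two points.

### 3.2. Stick-breaking priors

Let $T=\{1,2\}$ and $\theta_1\ge\theta_2>0$. For i.i.d. uniform variables $U_h$ on $(0,1)$, put

$$V_h(i)=1-U_h^{1/\theta_i},\qquad W_h(i)=V_h(i)\prod_{l<h}(1-V_l(i)).$$

Then $P_i$ is a Dirichlet process with parameter $\theta_i\alpha$. Each marginal has full support, and Theorem 2 gives the joint support.

**Proposition 8.** *With $\kappa=\theta_1/\theta_2$, the support of $(P_1,P_2)$ is*

$$\{(\mu_1,\mu_2):\ \mu_2(A)\ge\mu_1(A)^\kappa\ \text{ for every Borel set }A\}.$$

*Proof.* Put $\tau_0=1$, $\tau_h=\prod_{l\le h}U_l^{1/\theta_1}$ and $e(y)=(1,\kappa y^{\kappa-1})$. Then $W_h=\int_{\tau_h}^{\tau_{h-1}}e(y)\,dy$.

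Hence $(P_1(A),P_2(A))$ is the integral of $e$ over a subset of $[0,1]$. The second coordinate of $e$ is nondecreasing, so $P_2(A)\ge P_1(A)^\kappa$. Integrating over level sets and using Jensen's inequality gives $P_2(f)\ge P_1(f)^\kappa$ for continuous $f$ with $0\le f\le1$. This inequality passes to weak limits $\mu$, and then to indicators by approximation in $L^1(\mu_1+\mu_2)$. This proves one inclusion.

For the other, define $\Gamma_0$ by $\int\phi\,d\Gamma_0=\int_0^1\phi(e(y))\,dy$ for continuous, positively homogeneous $\phi$. For every $\varepsilon\in(0,1)$, all the intervals $[\tau_h,\tau_{h-1}]$ are shorter than $\varepsilon$ with positive probability. Indeed, it suffices that $\varepsilon/2<V_h(1)<\varepsilon$ for all $h\le n$, with $n$ large enough. Since $e$ is uniformly continuous, it follows that $(0,\Gamma_0)\in\mathcal K$. For this point, $r_1=r_2=0$.

Let $\mu$ satisfy the stated inequalities. Put $\lambda=\mu_1+\mu_2$, and let $g:\mathbb X\to\Delta$ be the vector of densities of $\mu$ with respect to $\lambda$. We have $\sum_i\mu_i(f_i)\le\int\phi_f(g)\,d\lambda$. So (4) will follow if

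$$\int\phi(g)\,d\lambda\le\int\phi\,d\Gamma_0$$

for every continuous convex $\phi$ on the segment $\Delta$.

We use the classical argument for dichotomies [4]. Such a $\phi$ is a uniform limit of sums of a linear function and positive multiples of functions $(cu(1)-u(2))_+$ with $c>0$. Linear functions give equality. For the others,

$$\int(cg(1)-g(2))_+\,d\lambda=\sup_A\{c\mu_1(A)-\mu_2(A)\}\le\max_{0\le y\le1}(cy-y^\kappa)=\int_0^1(c-\kappa y^{\kappa-1})_+\,dy .$$

Theorem 2 now shows that $\mu$ belongs to the support. ∎

### 3.3. Geometric frequencies

Let $V$ be a random continuous function from $T$ to $(0,1]$, and put $W_h=V(1-V)^{h-1}$. Covariate-dependent geometric weights were proposed by Fuentes-García, Mena and Walker [11].

**Proposition 9.** *The process has full support if and only if, for every $\varepsilon>0$, there is positive probability that $\sup_tV(t)<\varepsilon$ and that*

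$$|\log V(t)-\log V(t')|>1/\varepsilon\qquad\text{whenever }d(t,t')\ge\varepsilon .$$

*Proof.* If $V(t)\le V(t')$, then

$$\sum_h\min\{W_h(t),W_h(t')\}\ge\sum_hV(t)(1-V(t'))^{h-1}=\frac{V(t)}{V(t')}.$$

Also $V=W_1$. Necessity therefore follows from Theorem 5 and (6).

For sufficiency, fix $m$. Choose $L>0$, and then $\varepsilon\le\min\{1/m,1/(2L)\}$, so that

$$\frac{(1-\varepsilon)^{m-1}}m-2e^{-L}>\frac1{m+1}.$$

Work on the event in the statement. Let $k_h\equiv h\pmod m$, and let $c_h$ minimize $|\log(hV(c))|$ over $c\in T$.

Fix $t$ and write $v=V(t)$. Colour $k$ has total mass

$$\frac{v(1-v)^{k-1}}{1-(1-v)^m}\ge\frac{(1-\varepsilon)^{m-1}}m.$$

The indices with $hv<e^{-L}$ carry mass at most $e^{-L}$, since each weight is at most $v$. The same bound holds for those with $hv>e^L$, by Markov's inequality. Every other index satisfies $|\log V(c_h)-\log v|\le2L\le1/\varepsilon$, and hence $d(c_h,t)<1/m$. This proves (5), and Theorem 5 applies. ∎

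On $T=[0,1]$, the choice $V(t)=U^{1+t}$ with $U$ uniform on $(0,1)$ gives full support. Thus one real random parameter in the weights is enough to approximate every continuous curve of distributions uniformly.

If $T$ contains a circle, no choice of $V$ gives full support. A continuous real function on a circle takes the same value at some pair of antipodal points, and the distance between antipodal points is bounded below.

### 3.4. Finite number of species

Let $J=1$ and let $K$ be an unbounded random positive integer. For constants $a,b\ge0$ with $a+b<1$, put

$$P=a\delta_{Z_1}+\frac{1-a-b}{K}\sum_{h=2}^{K+1}\delta_{Z_h}+b\alpha .$$

Every $(p,\sigma)\in\mathcal K$ has $p_1\ge a$ and $\sigma=1-b$. Moreover, $((a,0,0,\dots),1-b)\in\mathcal K$. By Corollary 3, the support is

$$\{\mu\in\mathcal P:\ \mu\ge a\delta_x+b\alpha\text{ for some }x\in\mathbb X\}.$$

The case $a=b=0$ is the equal-weights prior of [3]. In every other case (2) fails, yet the support contains measures with an arbitrary component of mass $1-a-b$.

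## 4. Discussion and conclusions

Under (A), and for finitely many groups, the law of the weights affects the support only through the compact set $\mathcal K$. Criterion (2) asks whether one particular point belongs to $\mathcal K$. Theorem 2 uses all of its points and recovers the whole support.

The distinction matters most for dependent priors. Propositions 7(c) and 8 show that marginals with full support can conceal rigid inequalities between groups. A posterior that is absolutely continuous with respect to the prior obeys the same inequalities, whatever the sample size.

Our results have three limitations. The explicit description in Theorem 2 concerns finitely many covariate values, or the product topology. The criterion in the uniform topology assumes common atoms. Finally, we determine which neighbourhoods have positive prior probability but do not estimate that probability, so no contraction rates are claimed.

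## Appendix A: Proof of Theorem 2

We need two lemmas. The first makes completeness of $\mathbb X$ unnecessary.

**Lemma 10.** *If $\mu^n\to\mu$ in $\mathcal P$ and $\mu^n\{x^n\}\ge\delta>0$ for all $n$, then $(x^n)$ has a convergent subsequence.*

*Proof.* Otherwise the sets $F_N=\{x^n:n\ge N\}$ are closed and decrease to the empty set. The portmanteau theorem gives $\mu(F_N)\ge\delta$ for every $N$, a contradiction. ∎

The second is a form of the Shapley–Folkman principle [24], proved by Maurey's sampling argument [21]. Norms on $\mathbb R^q$ are Euclidean.

**Lemma 11.** *Let $A_h\subset\mathbb R^q$ be nonempty sets contained in balls of radii $b_h$ about the origin, with $\sum_hb_h<\infty$. Let $A=\{\sum_hy_h:y_h\in A_h\}$. For every $y\in\mathbb R^q$,*

$$\operatorname{dist}(y,A)\le\Big(\sum_hb_h^2\Big)^{1/2}+\max_{\|\xi\|\le1}\Big\{\xi\cdot y-\sum_h\sup_{y'\in A_h}\xi\cdot y'\Big\}.$$

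*Proof.* The last sum is the support function of $A$. Hence the maximum is the distance from $y$ to the convex hull of $A$.

A point of that hull has the form $\bar y=\sum_j\lambda_j\sum_hy_h^j$, where $(\lambda_j)$ is a finite probability vector and $y_h^j\in A_h$. Independently for each $h$, let $Y_h=y_h^j$ with probability $\lambda_j$. Then $\sum_hY_h$ belongs to $A$, has mean $\bar y$, and satisfies $\mathbb E\|\sum_hY_h-\bar y\|^2\le\sum_hb_h^2$. So some point of $A$ lies within $(\sum_hb_h^2)^{1/2}$ of $\bar y$. ∎

*Proof of Theorem 2.* Write

$$\langle v,f(x)\rangle=\sum_iv(i)f_i(x(i)),\qquad\mu(f)=\sum_i\mu_i(f_i),\qquad\|f\|=\max_i\|f_i\|_\infty .$$

The function $\phi_f$ is Lipschitz and positively homogeneous, and $|\phi_f(v)-\phi_{f'}(v)|\le\|f-f'\|\,|v|$. If $x$ is admissible for $v$, then $\langle v,f(x)\rangle\le\phi_f(v)$.

Ranking $w$ does not change the set $G(w,\mathcal Z^{\mathbb N})$. Suppose that the $w^n$ are ranked and that their profiles converge to $(p,\Gamma)$. Subtracting the first $H$ terms from $\int\phi_f\,d\gamma_{w^n}\to\int\phi_f\,d\Gamma$ gives the first of the limits

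$$\sum_{h>H}\phi_f(w_h^n)\to\int\phi_f\,d\gamma+\sum_{h>H}\phi_f(p_h),\qquad1-\sum_hw_h^n(i)\to r_i .\tag{8}$$

The second follows by integrating $u(i)$.

*Necessity.* Let $\mu$ belong to the support. The profile of $W$ lies in $\mathcal K$ almost surely. So there are $\mu^n=G(w^n,z^n)\to\mu$, where the $w^n$ are ranked and have profiles in $\mathcal K$. By compactness, we may assume that these profiles converge to some $(p,\Gamma)\in\mathcal K$.

If $p_h(i)>0$, then $\mu^n_i\{z_h^n(i)\}\ge p_h(i)/2$ for large $n$. By Lemma 10 and a diagonal argument, we may assume that $z_h^n(i)$ converges to a point $x_h(i)$ for all such pairs $(h,i)$. Choose the remaining coordinates $x_h(i)$ arbitrarily. Then $x_h$ is admissible for $p_h$, and

$$\langle w_h^n,f(z_h^n)\rangle\to\langle p_h,f(x_h)\rangle .\tag{9}$$

Define finite signed measures $\nu_i$ by (3). For every $H$,

$$\mu^n(f)-\sum_{h\le H}\langle w_h^n,f(z_h^n)\rangle-\sum_i\Big(1-\sum_hw_h^n(i)\Big)\alpha_i(f_i)=\sum_{h>H}\langle w_h^n,f(z_h^n)\rangle\le\sum_{h>H}\phi_f(w_h^n).$$

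Let $n\to\infty$, using (8) and (9), and then let $H\to\infty$. This gives (4). Taking $f_i\le0$ and all other components zero in (4) shows that $\nu_i\ge0$.

*Sufficiency.* Assume (3) and (4). Fix $f^1,\dots,f^q$ with $\|f^l\|\le1$, and put $\Phi(\mu')=(\mu'(f^l))_{l\le q}$. It suffices to find elements of the support whose images under $\Phi$ are arbitrarily close to $\Phi(\mu)$.

Every neighbourhood of $(p,\Gamma)$ contains the profile of $W$ with positive probability, and $W\in\Sigma$ almost surely. So there are elements of $\Sigma$ whose profiles converge to $(p,\Gamma)$. Let $w^n$ be their ranked versions. By Proposition 1, $G(w^n,z)$ belongs to the support for every $z\in\mathcal Z^{\mathbb N}$.

Fix $H\ge1$. For $h\le H$, use admissibility to choose $z_h^n\in\mathcal Z$ such that (9) holds. For the remaining indices we apply Lemma 11 to

$$A_h^n=\big\{(\langle w_h^n,f^l(z)\rangle)_{l\le q}:z\in\mathcal Z\big\}\quad(h>H),\qquad y=\Phi(\nu)+\sum_{h>H}(\langle p_h,f^l(x_h)\rangle)_{l\le q}.$$

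We may take $b_h=\sqrt q\,|w_h^n|$. Since $\sum_h|w_h^n|\le J$ and $|w_h^n|\le J/h$, we have $\sum_{h>H}b_h^2\le qJ^2/H$.

For $\xi\in\mathbb R^q$, put $f^\xi=\sum_l\xi_lf^l$. By (8), (4) and admissibility,

$$\sum_{h>H}\sup_{y'\in A_h^n}\xi\cdot y'=\sum_{h>H}\phi_{f^\xi}(w_h^n)\ \longrightarrow\ \int\phi_{f^\xi}\,d\gamma+\sum_{h>H}\phi_{f^\xi}(p_h)\ \ge\ \xi\cdot y .$$

The functions of $\xi$ on the left have the common Lipschitz constant $J\sqrt q$, so the convergence is uniform on the unit ball. The maximum in Lemma 11 therefore tends to zero. Hence we can choose $z_h^n\in\mathcal Z$, for $h>H$, such that

$$\limsup_n\Big\|\sum_{h>H}(\langle w_h^n,f^l(z_h^n)\rangle)_{l\le q}-y\Big\|\le J\sqrt{q/H}.$$

Together with (3), (9) and the second limit in (8), this yields

$$\limsup_n\|\Phi(G(w^n,z^n))-\Phi(\mu)\|\le J\sqrt{q/H}.$$

Since $H$ is arbitrary, the proof is complete. ∎

## Appendix B: Proofs of Theorem 5 and Proposition 6

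*Proof of Theorem 5.* Since $\mathcal R_m$ is open, condition ii says that $\Sigma\cap\mathcal R_m\ne\emptyset$ for every $m$.

*i implies ii.* Fix $m$ and put $\eta=1/(3m(m+1))$. Choose a continuous partition of unity $\psi_1,\dots,\psi_q$ on $T$ and points $t_l$ such that $\psi_l(t)>0$ implies $d(t_l,t)<1/m$.

Because $\mathbb X$ is infinite, there are distinct points $y_{lk}$, for $l\le q$ and $k\le m$, with total $\alpha$-mass less than $\eta$. Choose $\delta>0$ so that the open balls $B_{lk}$ of radius $\delta$ around them are disjoint and still have total $\alpha$-mass less than $\eta$. Put

$$\mu_t=\frac1m\sum_{l,k}\psi_l(t)\delta_{y_{lk}}.$$

By Proposition 1, there are $w\in\Sigma$ and $z$ with $\sup_t\beta(G_t(w,z),\mu_t)<\delta\eta/q$. Testing against the function $(\delta-\varrho(\cdot,y_{lk}))_+$ gives

$$G_t(w,z)(B_{lk})\ge\psi_l(t)/m-\eta/q .$$

Set $(c_h,k_h)=(t_l,k)$ when $z_h\in B_{lk}$, and label the other indices arbitrarily. Sum the last inequality over the $l$ with $\psi_l(t)>0$, and subtract the contribution of $\alpha$. The left side of (5) is then at least $1/m-2\eta>1/(m+1)$. So $w\in\mathcal R_m$.

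*ii implies i.* Finitely supported measures are dense in $\mathcal P$, and $\beta$ is convex. By a partition of unity, it therefore suffices to approximate maps of the form

$$\mu_t=\sum_{l=1}^q\psi_l(t)\delta_{y_l},$$

where the $y_l$ are distinct and the $\psi_l$ are continuous. Put $\Psi_0=0$, $\Psi_l=\psi_1+\dots+\psi_l$ and

$$\omega_m=\max_l\sup_{d(t,t')<1/m}|\Psi_l(t)-\Psi_l(t')|,$$

so that $\omega_m\to0$.

Take $w\in\Sigma\cap\mathcal R_m$, with its centres and colours. Put $z_h=y_l$, where $l$ is determined by $\Psi_{l-1}(c_h)<k_h/m\le\Psi_l(c_h)$.

Fix $t$ and $l$. At least $m(\psi_l(t)-2\omega_m)-1$ colours $k$ satisfy

$$\Psi_{l-1}(t)+\omega_m<k/m\le\Psi_l(t)-\omega_m .$$

For each of these colours, all the indices in the sum (5) have $z_h=y_l$. Consequently,

$$G_t(w,z)\{y_l\}\ge\frac{m(\psi_l(t)-2\omega_m)-1}{m+1}\ge\psi_l(t)-2\omega_m-\frac2{m+1}.$$

The total variation distance between $G_t(w,z)$ and $\mu_t$ is thus at most $2q(\omega_m+1/(m+1))$, uniformly in $t$. Let $m\to\infty$ and apply Proposition 1.

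*ii and iii are equivalent for finite $T$.* That ii implies iii follows from (6). For the converse we fill the colours one at a time with small weights, as in [3, Lemma 11].

Suppose that $w$ satisfies the inequalities in iii with $\varepsilon=1/((J+m)(m+1))$. Let $c_h$ maximize $w_h(i)$ over $i$. If $c_h=j\ne i$, then $w_h(i)=\min\{w_h(i),w_h(j)\}$. Therefore

$$\sum_{h:\,c_h=i}w_h(i)>1-J\varepsilon .$$

For each $i$, go through the indices with $c_h=i$ in order. Assign colour 1 until its $w(i)$-mass exceeds $1/(m+1)$, then colour 2, and so on. A completed colour uses mass at most $1/(m+1)+\varepsilon$. After at most $m-1$ completed colours, the remaining mass exceeds

$$\frac2{m+1}-(J+m-1)\varepsilon>\frac1{m+1}.$$

So all $m$ colours can be completed. Colouring the unused indices arbitrarily gives $w\in\mathcal R_m$. ∎

*Proof of Proposition 6.* (a) We use a random colouring, as is standard in discrepancy theory [1]. Fix $m$ and put $\eta=1/(5m(m+1))$. For large $n$, the element $w=w^n$ has centres such that

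$$\inf_t\sum_{h:\,d(c_h,t)<1/m}w_h(t)\ge1-\eta,\qquad\text{and}\qquad mN(w,\eta)\exp(-2\eta^2/a(w))<1 .$$

Choose the colours independently and uniformly. For $v\in w(T)$ we have $\sum_hv_h\ge1-\eta$ and $\sum_hv_h^2\le a(w)$. Hoeffding's inequality [14] gives

$$\mathbb P\Big(\sum_{h:\,k_h=k}v_h<\frac{1-\eta}m-\eta\Big)\le\exp(-2\eta^2/a(w)).$$

By a union bound, some colouring avoids these events for all $k$ and all $v$ in a minimal $\eta$-net of $w(T)$. Passing from the net to an arbitrary $w(t)$ loses at most $\eta$. Discarding the indices with $d(c_h,t)\ge1/m$ loses at most another $\eta$. The left side of (5) is therefore at least $1/m-4\eta>1/(m+1)$, and Theorem 5 applies.

(b) Fix $m\ge2$ with $\log(em)/(m-1)\le b$. Consider the uniform distributions on the subsets of $\{1,\dots,nm\}$ of size $n(m-1)$. There are $\binom{nm}{n}\le(em)^n$ of them. Let $v^n(t)$ move linearly from one to the next, visit each once during $[0,1/n]$, and remain constant afterwards.

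Let $\psi_1,\dots,\psi_n$ be constant on $[0,1/n]$ and interpolate linearly the values $\psi_l(j/n)=\mathbb I_{\{j=l\}}$, for $1\le j\le n$. Let $w^n$ have the coordinates $\psi_l(t)v_j^n(t)$, indexed by the pairs $(l,j)$ and followed by zeros.

These weights sum to one, and $a(w^n)\le1/(n(m-1))$. The centres $l/n$ show that the sequence is localizing. The curve $w^n$ has $\ell^1$-length at most $2(em)^n+2n$, so

$$N(w^n,\eta)\le1+\frac{2(em)^n+2n}\eta .$$

Hence $\limsup_na(w^n)\log(2N(w^n,\eta))\le\log(em)/(m-1)\le b$.

Now take any colouring with $m$ colours. Some colour occurs at most $n$ times among the $nm$ indices $(1,j)$, so one of our subsets avoids it. At the time $t\le1/n$ when $v^n$ visits that subset, $\psi_1(t)=1$ and this colour has mass zero. Thus $w^n\notin\mathcal R_m$ for every $n$.

Let $W=w^n$ with probability $2^{-n}$, and take independent i.i.d. atoms with support $\mathbb X$. By Theorem 5, the support is not full. On any finite subset of $T$, localization and $a(w^n)\to0$ give condition iii, so each finite restriction has full support. ∎

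## Appendix C: Proof of Proposition 7

*(a)* Almost surely, all the $s_h$ belong to $S_\rho$, and $\sum_hs_h$ converges uniformly to a positive function. The normalized finite truncations of $\sum_hs_h\delta_{Z_h}$ therefore eventually belong to $\mathcal D$, and they converge uniformly to $P$. So the support is contained in $\overline{\mathcal D}$.

Conversely, fix $\mu\in\mathcal D$, represented with distinct pairs $(s^l,y_l)$. The points $(s_h,Z_h)$ form a Poisson process with intensity $\rho\otimes\alpha$. For small $\eta>0$, the sets

$$B_l=\{(s,y):\|s-s^l\|_\infty<\eta,\ \varrho(y,y_l)<\eta\}$$

are disjoint and have finite positive intensity.

Choose $M$ such that, with positive probability, the points outside $\bigcup_lB_l$ satisfy $\sum\|s_h\|_\infty\le M$. By independence, for every $n$ there is positive probability that, in addition, each $B_l$ contains exactly $\lfloor n\lambda_l\rfloor$ points. On this event, for every $t$ and every 1-Lipschitz $f$ with values in $[0,1]$,

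$$\Big|\frac1n\sum_hs_h(t)f(Z_h)-\sum_l\lambda_ls^l(t)f(y_l)\Big|\le C\eta+\frac{M+C}n,$$

where $C=\sum_l(1+\lambda_l)(1+\|s^l\|_\infty)$.

This includes $f=1$, and $\sum_l\lambda_ls^l$ is bounded away from zero. Taking first $\eta$ small and then $n$ large makes $\sup_t\beta(P_t,\mu_t)$ arbitrarily small on an event of positive probability. So $\mu$ belongs to the support.

*(b)* Suppose the support is full, and take $m\ge2$ with $2/m\le\varepsilon$. By Theorem 5, there is a realization with $W\in\mathcal R_m$ and all $s_h\in S_\rho$. By (6) and $d\le1$, we have $\sum_hW_h(t)d(c_h,t)<\varepsilon$. Equivalently,

$$\sum_hs_h(t)\big(\varepsilon-d(c_h,t)\big)>0\qquad\text{for every }t .$$

After integration with respect to $\pi$, at least one term is positive. This is (7).

Conversely, assume the condition and fix $\varepsilon>0$. Consider the convex cone in $C(T,\mathbb R)$ generated by the functions $t\mapsto s(t)(\varepsilon-d(c,t))$, with $s\in S_\rho$ and $c\in T$.

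Suppose it contained no strictly positive function. The Hahn–Banach theorem would then separate it from the open cone of strictly positive functions. By the Riesz representation theorem, there would be a probability measure $\pi$ giving every generator a nonpositive integral, contrary to (7).

Hence there are finitely many $\lambda_l>0$, $s^l\in S_\rho$ and $c_l\in T$ such that $\sum_l\lambda_ls^l(t)(\varepsilon-d(c_l,t))>0$ for all $t$. In particular $\sum_l\lambda_ls^l>0$, and the functions $\psi_l=\lambda_ls^l/\sum_j\lambda_js^j$ satisfy $\sum_l\psi_l(t)d(c_l,t)<\varepsilon$.

Given $\mu\in C(T,\mathcal P)$, choose finitely supported measures $\mu^l$ with $\beta(\mu^l,\mu_{c_l})<\varepsilon$. The map $t\mapsto\sum_l\psi_l(t)\mu^l$ belongs to $\mathcal D$. By convexity and Markov's inequality, its distance from $\mu$ is at most

$$\varepsilon+\sqrt\varepsilon+\sup_{d(t,t')\le\sqrt\varepsilon}\beta(\mu_t,\mu_{t'}).$$

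This tends to zero with $\varepsilon$, so the support is full by (a).

*(c)* If $\pi$ is a point mass, (7) holds because neither coordinate vanishes identically on $S_\rho$. If $\pi$ charges both points, (7) holds with $c=2$ when $\kappa_-=0$, and with $c=1$ when $\kappa_+=\infty$. This proves the first assertion.

Now let $0<\kappa_-\le\kappa_+<\infty$, and let $\mathcal S$ be the set in the statement. Comparing total masses shows that $\lambda\in[1/\kappa_+,1/\kappa_-]$, so $\mathcal S$ is closed. It contains $\mathcal D$.

The set $\mathcal S$ is invariant under Borel maps of $\mathbb X$. As in the proof of Corollary 4, its finitely supported elements are therefore dense in it. For such an element $\mu$, each vector $(\mu_1\{y\},\lambda\mu_2\{y\})$ lies in

$$\{v\in\mathbb R^2_+:\kappa_-v(2)\le v(1)\le\kappa_+v(2)\},$$

which is the closed convex cone generated by $S_\rho$. Approximating these finitely many vectors by positive combinations of elements of $S_\rho$, and normalizing, shows that $\mu\in\overline{\mathcal D}$. Hence $\mathcal S=\overline{\mathcal D}$, and (a) completes the proof. ∎
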